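# The Price of Sharing Environment Randomness: When Gradient Risk Falls but Learning Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollouts in a GRPO group can share environment randomness without changing the law of any single rollout. Recent work judges this practice by gradient error at a frozen policy. We ask how much success probability it can cost at the end of training, and give the exact answer for binary rewards. For each group size $G$, we find an explicit boundary below which no limit of sampled tabular softmax GRPO lies, in any finite-horizon environment and at any constant step size. In every single-decision task, every action above the boundary becomes a limit with positive probability under some marginal-preserving sharing design. The guaranteed fraction of optimal success is $1$ for $G\le3$, about $0.82$ for $G=8$, and asymptotically $3(4G)^{-1/3}$, whereas independent collection always reaches the optimum. The same asymptotic loss can occur almost surely from every initialization, even though sharing lowers gradient risk at every policy. Pooling the normalizer over $P$ groups leaves a worst-case additive loss of order $\min\{1,(\log G)/P\}$.

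## 1 Introduction

GRPO (Shao et al., 2024) and RLOO (Ahmadian et al., 2024) train agents by comparing rollouts of one task. When the environment is random, a group may share one input $C$, which we call its *seed*, while each member draws the remaining input $U$ privately.

Environment-Sharing Risk Analysis (ESRA; Anonymous, 2026) determines exactly when this lowers the mean-squared error, or *risk*, of the raw leave-one-out (raw-LOO) gradient. It extends the comparison to standardized, or *native*, GRPO through a perturbation bound at a frozen policy. It also reports training gains from partial sharing at $G=8$.

For raw LOO, sharing changes only the noise. For native GRPO, it also changes the mean update, because standardization gives different seeds different weights. Reweighting prompts is harmless for an expressive policy, which can treat each prompt separately. A seed, however, need not be visible when the agent acts, so extra capacity cannot resolve a conflict between seeds. **If a harness preserves the law of every rollout, how bad a policy can it teach?**

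We answer this question for success/failure rewards, the kind ESRA uses to score its training tasks.

1. **An exact success boundary.** We determine the lowest success probability at which GRPO can settle, for every group size and every optimal success probability (Theorems 1 and 2).
2. **Failure under favorable diagnostics.** Sharing can lower reward variance, raw-LOO risk and native risk at every policy, yet send training to the wrong action almost surely. The resulting success ratio is asymptotically the worst possible (Theorem 3).
3. **The cost of pooling.** A batch-wide standard deviation needs $\Theta(\epsilon^{-1}\log G)$ independent seeds to guarantee a small loss $\epsilon$ (Theorem 4).

## 2 Related Work

**Shared randomness in policy learning.** Common random inputs have long been used for policy search and baseline estimation (Ng & Jordan, 2000; Mao et al., 2019). ESRA and Sakib (2026) study their effect on group-gradient variance. The closest result to ours is by Gupta (2026), who shows that sharing a cached tool outcome can reverse the expected normalized update in a two-action model. That reversal uses three reward values, a setting in which independent normalization is also biased. It concerns one fixed policy and leaves aside partial sharing, multiple turns and convergence. We treat binary rewards, where independent GRPO is correct, so the whole loss is due to sharing. We determine the size of that loss and prove a matching guarantee.

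**The objective of normalized updates.** Liu et al. (2025) identify the difficulty bias of standardization. Bereket & Leskovec (2025) show that it causes overconfidence about stochastic outcomes. Davis & Recht (2025) derive the mean update for binary rewards, and equation 2 below is their formula conditioned on the seed. Tiwari (2026) shows that reweighting can be arbitrarily costly with real-valued rewards, and hypothesizes a modest effect for pass/fail rewards. Corollary 1 quantifies the pass/fail case: the worst-case loss is small for small groups and tends to one as groups grow. Our passage from a pointwise inequality to an equilibrium guarantee follows the smoothness method for the price of anarchy (Roughgarden, 2015).

**Convergence of sampled softmax updates.** Mei et al. (2024) prove convergence at arbitrary constant step sizes for bandits, and Robertson et al. (2025) treat finite-horizon REINFORCE. Jia & Ouyang (2026) give a supermartingale argument for a diffusion model. We follow Mei et al. in first proving that exploration never stops. Our argument must also handle effective rewards that move with the policy. Theorem 2(a) is a group version of these results and serves as our control.

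## 3 Environment Sharing: Seed Weights and Final Success

### 3.1 Setting

A task has a finite horizon and finitely many actions and observations. Its final observation includes a reward $R\in\{0,1\}$. A *harness* generates observations from the actions and a finite random tape $(C,U)$. Two harnesses implement the same task if every policy has the same trajectory law in both. Policies may depend on the entire history. Write

$$m_c(\pi)=\mathbb E_\pi[R\mid C=c],\qquad J(\pi)=\mathbb E\,m_C(\pi),\qquad J^*=\max_\pi J(\pi).$$

A *single-decision task* consists of one action followed by its reward. It is specified by the success probabilities $(\mu_a)$, and we identify action $a$ with the policy that always plays it.

**Assumption 1** (Sampling). *Each update uses $P\ge1$ fresh independent groups of size $G\ge2$. A group draws one $C$. Given $C$, its members draw $U$ and their policy randomness independently.*

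Independent collection is the case of constant $C$, and full sharing is the case of constant $U$. Let $N=PG$ and $\sigma(p)=\sqrt{p(1-p)}$. Let $s_i$ be the gradient of the log-probability of rollout $i$, and $\bar R$ the mean reward of its group. GRPO performs

$$\theta_{t+1}=\theta_t+\eta_t\widetilde Y_t,\qquad \widetilde Y=\frac1N\sum_{i=1}^N A_is_i,\qquad A_i=\frac{R_i-\bar R}{\sigma(\bar R)},\tag{1}$$

with $0/0=0$. Raw LOO instead uses $A_i=R_i-\bar R_{-i}$, where $\bar R_{-i}$ averages the other group members. There is one on-policy step per batch, so clipping is inactive. We use no KL penalty or length normalization.

**Assumption 2** (Training). *The policy is a softmax with one logit for each history and action. Initial logits are arbitrary. Step sizes are deterministic, positive and bounded, with $\sum_t\eta_t=\infty$.*

### 3.2 Which seeds does normalization favor?

For $B\sim\mathrm{Bin}(G-2,p)$, define

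$$w(p)=\mathbb E\sqrt{\frac{G-1}{(B+1)(G-1-B)}}.$$

**Lemma 1** (Seed weights). *Under Assumption 1,*

$$\mathbb E\widetilde Y=\sqrt{G-1}\;\mathbb E\big[w(m_C)\nabla m_C\big].\tag{2}$$

*The weight is symmetric about $1/2$, and $0<w\le1=w(0)=w(1)$. It is constant for $G\le3$ and strictly decreasing on $[0,1/2]$ for $G\ge4$. Moreover,*

$$\big(1+Gp(1-p)\big)^{-1/2}\le w(p)\le\big(Gp(1-p)\big)^{-1/2}.\tag{3}$$

Appendix A.1 gives the calculation. Changes in success probability count most on seeds whose outcome is already nearly certain. A better strategy can therefore be rejected because it sometimes fails where the current one always succeeds.

Define

$$\operatorname{gap}(\pi)=\max_{\pi'}\mathbb E\Big[w\big(m_C(\pi)\big)\big(m_C(\pi')-m_C(\pi)\big)\Big].\tag{4}$$

We call $\pi$ *stationary* if its gap is zero. This is stronger than a vanishing softmax update, which occurs at every deterministic policy. Theorem 2 shows that limits of training satisfy the stronger condition.

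### 3.3 The finite-group success boundary

Let $f(p)=(1-p)w(p)$, and let $\check f$ be its greatest convex minorant on $[0,1]$. For $y\in[0,1]$, put

$$L_G(y)=\min\Big\{y\big(z+\check f(z)\big):\ z\in[0,1],\ \ y\check f(z)\le1-y\Big\}.\tag{5}$$

The choice $z=1$ is feasible, so $L_G(y)\le y$.

**Theorem 1** (Exact success boundary).

*(a) For every task and harness, every stationary policy has $J\ge L_G(J^*)$.*

*(b) Fix any single-decision task and any action $a$ with $\mu_a\ge L_G(J^*)$. Some harness implementing that task makes $a$ stationary. If $\mu_a>L_G(J^*)$, it can be chosen so that*

$$\mathbb E\big[w(m_C(a))\,(m_C(b)-m_C(a))\big]<0\qquad\text{for all }b\ne a.\tag{6}$$

*Proof sketch.* At a stationary policy, the weighted gain from switching to an optimal policy is offset by a weighted loss. The cheapest offset uses seeds on which the current policy always succeeds and the optimal policy fails. Equation 5 minimizes the success probability this requires (Appendix A.2).

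**Corollary 1** (Sharp prices of sharing). *Let*

$$\rho_G=\min_{p\in[0,1]}\{p+f(p)\},\qquad \delta_G=\max_{p\in[0,1]}\frac{1-p-f(p)}{1+f(p)}.$$

*Every policy satisfies $J(\pi)\ge\rho_GJ^*-\operatorname{gap}(\pi)$. Every stationary policy satisfies*

$$J\ge\rho_GJ^*,\qquad J^*-J\le\delta_G,\qquad 1-J\le\frac{1-J^*}{w(1/2)}.\tag{7}$$

*Each bound in equation 7 is attained with two actions, two seeds and $0<J^*<1$. Also, $L_G(y)=\rho_Gy$ for $y\le1/(1+\rho_G)$. As $G\to\infty$,*

$$\rho_G\sim3(4G)^{-1/3},\qquad\delta_G\to1,\qquad 1/w(1/2)\sim\sqrt G/2.$$

Table 1: The constants in equation 7, rounded. In closed form, $\rho_4=1-\frac4{27}(2-\sqrt3)$.

| $G$ | Fraction of success retained | Additive loss | Failure-rate multiplier |
|---|---|---|---|
| 2, 3 | 1 | 0 | 1 |
| 4 | 0.960 | 0.025 | 1.07 |
| 8 | 0.819 | 0.122 | 1.43 |
| 16 | 0.675 | 0.234 | 2.00 |

**An example at $G=8$.** On a seed of probability $2/3$, actions $a$ and $b$ succeed with probabilities $1/3$ and $1$. On the other seed, $a$ always succeeds and $b$ always fails. Their success rates are $55.6\%$ and $66.7\%$. Yet $w(1/3)\approx0.729<3/4$, so equation 6 holds for $a$. GRPO suppresses the better action whenever that action is sufficiently rare.

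**Partial sharing differs from both extremes.** Under full sharing, a deterministic policy has $m_C\in\{0,1\}$, so all its weights equal one. Under independent collection there is only one weight. In both cases a deterministic stationary policy is optimal. Suboptimal deterministic limits therefore require partial sharing, the mode used in ESRA's main comparisons.

## 4 From the Success Boundary to Sampled Training

### 4.1 Where training can end

**Theorem 2** (Limits of sampled GRPO). *Under Assumptions 1 and 2:*

*(a) With independent collection, with $G\le3$, or with raw-LOO advantages, $J(\pi_t)\to J^*$ almost surely.*

*(b) For any harness, almost surely on the event that every $m_c(\pi_t)$ converges, all accumulation points of $\pi_t$ are stationary. On that event, $\lim_tJ(\pi_t)\ge L_G(J^*)$.*

*(c) In a single-decision task, every harness gives $\limsup_tJ(\pi_t)\ge L_G(J^*)$ almost surely. Conversely, if $\mu_a>L_G(J^*)$, some harness implementing the task gives $\pi_t(a)\to1$ with positive probability, for every initialization and step sequence.*

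*Proof sketch.* At each history, a supermartingale shows that actions with persistently higher weighted values eventually take all the probability. Backward induction turns this into stationarity (Appendices A.3 and A.4).

Part (c) settles, for each single-decision task and each action off the boundary, whether a marginal-preserving harness can teach that action. In particular, fix such a task with all $\mu_a\in(0,1)$. By Corollary 1, once $G$ is large enough, a harness can teach any action, including the worst.

### 4.2 When sharing helps gradients but hurts learning

Following ESRA, the risk of an estimator is its mean-squared distance from $\nabla J$. We now let the policy also emit $\xi\sim\mathcal N(\vartheta,I_D)$, where $\vartheta$ is trainable and the environment ignores $\xi$. This models reward-irrelevant choices such as wording. It does not affect the evolution of the action logits.

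**Theorem 3** (Gradient risk does not certify sharing). *For every $G\ge4$ and $P\ge1$, there are a two-action task, a two-seed harness and a dimension $D$ with the following properties.*

*(a) At every parameter value, sharing strictly lowers group-centered reward variance, raw-LOO risk and native GRPO risk.*

*(b) For every initialization and step sequence in Assumption 2, independent GRPO converges almost surely to the better action. Shared GRPO converges almost surely to the worse action.*

*(c) The ratio of the worse to the better success probability is $(1+o(1))\rho_G$ as $G\to\infty$.*

Thus an exact evaluation of ESRA's criterion at every step can recommend the design that fails. Appendix A.5 gives the construction.

The family attaining (c) has small $J^*$, of order $G^{-5/3}$. Other parameters in the same construction give (a) and (b) with success rates tending to about $16.8\%$ and $13.4\%$. For additive losses approaching those in Table 1, we claim only positive probability.

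### 4.3 Pooling the normalizer across environments

A natural repair keeps within-group centering but divides by the standard deviation of the whole batch, in the spirit of Hu et al. (2025):

$$A_i=(R_i-\bar R)/\sigma(\bar R_{\mathrm{batch}}).$$

Let $X$ count the successes in $P-1$ independent groups under $\pi$, and let $B\sim\mathrm{Bin}(G-2,p)$ be independent of $X$. The mean update is $(1-1/G)\,\mathbb E[\omega_\pi(m_C)\nabla m_C]$, where

$$\omega_\pi(p)=\mathbb E\frac1{\sigma(T)},\qquad T=\frac{1+B+X}{N}.\tag{8}$$

Define stationarity by equation 4 with $\omega_\pi$ in place of $w$. Limits of training are again stationary, in the sense of Theorem 2(b). Let $\delta_{G,P}$ be the supremum of $J^*-J$ over tasks, harnesses and stationary policies.

**Theorem 4** (Loss under pooled normalization). *There are universal constants $c_1,c_2>0$ such that, for all $G\ge4$ and $P\ge1$,*

$$c_1\min\Big\{1,\frac{\log G}{P}\Big\}\le\delta_{G,P}\le c_2\min\Big\{1,\frac{\log G}{P}\Big\}.$$

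*The lower bound is witnessed by an action to which sampled training converges with positive probability.*

*Proof sketch.* A typical group moves the pooled normalizer by order $1/P$. Batches with almost no failures, however, receive an extra weight of order $\sqrt G$. They remain influential until the fraction of difficult seeds reaches order $(\log G)/P$ (Appendix A.6).

The standard device of an independent normalizer removes the loss entirely. For $P\ge2$, divide each group's centered rewards by $\varepsilon+\sigma(\bar R_{\text{other groups}})$, with $\varepsilon>0$. All seeds then receive the same weight, and the proof of Theorem 2(a) gives $J(\pi_t)\to J^*$.

## 5 Conclusion

For native GRPO, a sharing design can change which policy is learned even when every rollout has the correct law. Equation 5 gives the exact extent of this effect for binary rewards. Lower gradient risk does not rule it out, and larger groups drive the guaranteed fraction of success to zero.

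These are worst-case results for tabular policies and plain stochastic gradient steps, and they do not dispute ESRA's reported gains. For multi-turn tasks we constrain the limits of training but do not prove that shared GRPO always converges.

## A Proofs and Constructions

### A.1 Seed weights

Within one group, use the pairwise representation (see Zhou et al., 2026)

$$\frac1G\sum_is_i(R_i-\bar R)=\frac1{G^2}\sum_{i<j}(s_i-s_j)(R_i-R_j).$$

A pair contributes only if it contains exactly one success. In that case $\bar R=(B+1)/G$, where $B$ counts successes among the other $G-2$ members. Given $C$, this count is binomial and independent of the pair. Since $\mathbb E[s\mid C]=0$,

$$\mathbb E[(s_i-s_j)(R_i-R_j)\mid C]=2\nabla m_C.$$

Summing over pairs proves equation 2. Including the other groups in the count gives equation 8.

Symmetry, $0<w\le1$, the endpoint values and constancy for $G\le3$ follow from

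$$(B+1)(G-1-B)=G-1+B(G-2-B).$$

For $G\ge4$, the Bernstein coefficients of $w$ form a strictly convex sequence. Hence $w''>0$, and symmetry gives the stated monotonicity.

Since $\mathbb E[B(G-2-B)]=(G-2)(G-3)p(1-p)$, Jensen's inequality gives the lower bound in equation 3. For the upper bound, use $\mathbb E[1/(B+1)]\le1/((G-1)p)$ and its mirror image:

$$w(p)^2\le\frac{G-1}{G}\,\mathbb E\Big[\frac1{B+1}+\frac1{G-1-B}\Big]\le\frac1{Gp(1-p)}.\qquad\square$$

### A.2 The exact boundary and its constants

**Proof of Theorem 1(a).** Let $\pi^*$ be optimal. Put $p=m_C(\pi)$, $q=m_C(\pi^*)$ and $y=J^*$. The case $y=0$ is trivial. We use only the inequality $\mathbb E[w(p)(q-p)]\le0$ and the identity

$$w(p)(q-p)=qf(p)-(1-q)\,p\,w(p).\tag{9}$$

Set $z=\mathbb E[qp]/y$. Jensen's inequality under the density $q/y$, together with $w\le1$, gives

$$y\check f(z)\le\mathbb E[qf(p)]\le\mathbb E[(1-q)p]=J-yz.$$

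Also $\mathbb E[(1-q)p]\le1-y$. Thus $z$ is feasible in equation 5, and $J\ge y(z+\check f(z))\ge L_G(y)$. $\square$

**Proof of Theorem 1(b).** If $y=0$, every action is optimal. If $y=1$, the bound $\check f(z)\ge w(1/2)(1-z)$ gives $L_G(1)=1$, so $a$ is optimal. A constant seed suffices in both cases, and the strict case cannot occur.

Suppose $0<y<1$, and let $z$ minimize equation 5. Choose $Z\in[0,1]$, taking at most two values, with $\mathbb EZ=z$ and $\mathbb Ef(Z)=\check f(z)$. Define a law $\nu_0$ by

$$(p,q)=\begin{cases}(Z,1)&\text{with probability }y,\\(1,0)&\text{with probability }y\check f(z),\\(0,0)&\text{otherwise.}\end{cases}$$

It has $\mathbb Eq=y$, $\mathbb Ep=L_G(y)$ and $\mathbb E[w(p)(q-p)]=0$. For the point mass $\nu_1$ at $(1,y)$, these quantities are $y$, $1$ and $y-1<0$.

Mix the two laws so that $\mathbb Ep=\mu_a$, and take $C=(p,q)$. Using private randomness, let $a$ succeed with probability $p$ and each $b\ne a$ with probability $q\mu_b/y$. Every action has its prescribed success rate. The left side of equation 6 is at most $\mathbb E[w(p)(q-p)]$. This is nonpositive, and it is negative when $\mu_a>L_G(y)$, because $\nu_1$ then has positive weight. $\square$

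**Proof of Corollary 1.** Equation 9 and $f(p)\ge\rho_G-p$ give $w(p)(q-p)\ge\rho_Gq-p$. Averaging proves $J\ge\rho_GJ^*-\operatorname{gap}(\pi)$.

By definition of $\delta_G$, the affine function $(1-p-\delta_G)/(1+\delta_G)$ lies below $f$, and hence below $\check f$. With $z$ from the proof of Theorem 1(a),

$$J^*-J\le y\big(1-z-\check f(z)\big)\le\delta_G\,y\big(1+\check f(z)\big)\le\delta_G.$$

Stationarity also gives $\mathbb E[w(p)(1-p)]\le\mathbb E[w(p)(1-q)]$, so $w(1/2)(1-J)\le1-J^*$.

For equality, fix $p<1$ and put $y=1/(1+f(p))$. Let two actions have success probabilities $(p,1)$ on a seed of probability $y$, and $(1,0)$ on the other seed. The first action is stationary, with $J=y(p+f(p))$ and $J^*=y$. Its success ratio, additive loss and failure ratio are

$$p+f(p),\qquad\frac{1-p-f(p)}{1+f(p)},\qquad\frac1{w(p)}.$$

Optimizing each expression attains the corresponding bound.

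Let $p_*$ minimize $p+f(p)$. Then $\check f(p_*)\le f(p_*)\le\rho_G$, so $p_*$ is feasible in equation 5 when $y\le1/(1+\rho_G)$. Since $\check f(z)\ge\rho_G-z$ for all $z$, this gives $L_G(y)=\rho_Gy$.

Finally, put $r_G=\min_{u>0}\{u+(Gu)^{-1/2}\}=3(4G)^{-1/3}$, attained at $u=(4G)^{-1/3}$. Equation 3 gives $f(p)\le(Gp)^{-1/2}$, so $\rho_G\le r_G$. As $p_*\le\rho_G$, it also gives

$$\rho_G\ge(1-\rho_G)\big\{p_*+(1+Gp_*)^{-1/2}\big\}\ge(1-\rho_G)(r_G-1/G).$$

Thus $\rho_G\sim r_G$. The other two limits follow from $(1-\rho_G)/(1+\rho_G)\le\delta_G\le1$ and equation 3. $\square$

### A.3 Softmax dynamics with moving weights

The conditional law of the tape given a history does not depend on the policy, because the action probabilities cancel in Bayes' rule. Feasible histories therefore form a finite tree with fixed transition probabilities.

For seed weights $W$, give a complete trajectory $\tau$ the reward $R(\tau)\,\mathbb E[W(C)\mid\tau]$. A policy $\pi'$ then has value $\mathbb E[W(C)m_C(\pi')]$. By equation 2, the mean update at time $t$ is the ordinary policy gradient for this reward, with

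$$W_t(c)=\sqrt{G-1}\,w(m_c(\pi_t))$$

held fixed. Raw LOO has $W_t=1$, and pooling has $W_t(c)=(1-1/G)\,\omega_{\pi_t}(m_c(\pi_t))$.

Fix a history $h$ with $n$ actions, and suppress it in the notation. Let $Q_t(a)$ be the weighted action values under $\pi_t$, and put $\mathsf A_t(a)=Q_t(a)-\sum_b\pi_t(b)Q_t(b)$. Let $\alpha_t$ be $\eta_t$ times the probability that one rollout visits $h$. For a set $S$ of actions, the change in the sum of its logits is

$$\Delta\theta(S)=\frac{\eta_t}{N}\sum_iA_i\,\mathbf 1\{i\text{ visits }h\}\big(\mathbf 1\{a_i\in S\}-\pi_t(S)\big).$$

Write $\mathbb E_t$ for expectation given the past. Advantages, weights and steps are bounded, so there is a constant $M$ with $0\le Q_t\le M$ and

$$|\Delta\theta(S)|\le M,\qquad\mathbb E_t|\Delta\theta(S)|\le M\alpha_t\pi_t(S)\pi_t(S^c),\qquad\mathbb E_t\Delta\theta(a)=\alpha_t\pi_t(a)\mathsf A_t(a).\tag{10}$$

The sum of all logits at $h$ is conserved.

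**Lemma 2** (Exploration). *Almost surely, $\sum_t\alpha_t\pi_t(a)=\infty$ for every history and action.*

*Proof.* We use a standard fact: a sum of nonnegative adapted variables is finite almost surely on the event that their conditional means are summable.

Proceed by induction on depth. We may assume $\sum_t\alpha_t=\infty$. This holds at initial histories, and at a later history it follows from the lemma at its parent.

Suppose $\sum_t\alpha_t\pi_t(a)<\infty$. By equation 10, $\theta_t(a)$ converges. Hence $\sum_t\alpha_t/\Sigma_t<\infty$, where $\Sigma_t=\sum_be^{\theta_t(b)}$. An action with a nonpositive logit has probability at most $1/\Sigma_t$. Therefore, for every $b$,

$$\sum_t|\Delta\theta_t(b)|\,\mathbf 1\{\theta_t(b)\le0\}<\infty.$$

Increments are bounded, so every logit is bounded below. Conservation then bounds every logit above. Thus $\Sigma_t$ is bounded, contradicting $\sum_t\alpha_t=\infty$. $\square$

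**Lemma 3** (Selection). *Fix a nonempty proper set $S$ of actions and $\gamma>0$. Call time $t$ favorable if either*

*(i) $Q_t(a)-Q_t(b)\ge\gamma$ for all $a\in S$ and $b\notin S$; or*

*(ii) $S=\{a\}$ and $\mathsf A_t(a)\ge\gamma$.*

*Almost surely on the event that all large times are favorable, $\pi_t(S)\to1$.*

*Suppose also that $S=\{a\}$ and that, for some $\epsilon>0$, every time with $\pi_t(a)\ge1-\epsilon$ is favorable. Then there is $\epsilon'>0$ such that, from any time with $\pi_t(a)\ge1-\epsilon'$, training converges to $a$ with conditional probability at least $1/2$.*

*Proof.* Choose $\kappa\ge2M$ with $nMe^{-\kappa}\le\gamma/(2n)$. For $b\notin S$, put

$$x_b=\theta(b)-\frac1{|S|}\sum_{a\in S}\theta(a)+\kappa,\qquad\text{so that}\qquad\pi(b)\le e^{x_b-\kappa}\pi(S).\tag{11}$$

For a small $\lambda>0$, let $\varphi(x)=e^{\lambda x}/\lambda$ when $x\le0$, and $\varphi(x)=1/\lambda+x$ when $x\ge0$. Define

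$$\Phi=\sum_{b\notin S}\varphi(x_b),\qquad u_b=\varphi'(x_b)\in(0,1],\qquad u=\max_bu_b,\qquad v=\pi(S)\pi(S^c).$$

*First-order term.* At a favorable time, $\Gamma:=\sum_{a\in S}\pi(a)\mathsf A(a)\ge\gamma v$. Put $F=\sum_{b\notin S}u_b\pi(b)\mathsf A(b)$. Equation 10 gives

$$\sum_{b\notin S}u_b\,\mathbb E_t\Delta x_b\le\alpha_t\big(F-u\Gamma/n\big).$$

In case (i), expand $\mathsf A(b)=\sum_{a}\pi(a)(Q(b)-Q(a))$. The terms with $a\in S$ are negative, so

$$F\le\sum_{\{b,b'\}\subseteq S^c}\pi(b)\pi(b')(u_b-u_{b'})\big(Q(b)-Q(b')\big).$$

A pair contributes only if one member has $x_b<0$, and that member has probability at most $e^{-\kappa}\pi(S)$. Thus $F\le nMe^{-\kappa}uv$.

In case (ii), $u_b<u$ implies $x_b<0$, so

$$F=-u\Gamma-\sum_{b\notin S}(u-u_b)\pi(b)\mathsf A(b)\le u\,\pi(S)\big(nMe^{-\kappa}-\gamma\big)\le0.$$

In both cases the first-order term is at most $-\gamma\alpha_tuv/(2n)$.

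*Remainder.* Since $|\Delta x_b|\le2M$, the Taylor remainder for $b$ vanishes if $x_b\ge2M$. Otherwise it is at most $\frac12\lambda e^{2\lambda M}u(\Delta x_b)^2$. In that case equation 11 gives $\pi(b)\le\min\{\pi(S),\pi(S^c)\}\le2v$, and equation 10 gives $\mathbb E_t(\Delta x_b)^2\le6M^2\alpha_tv$.

Choose $\lambda$ with $3nM^2\lambda e^{2\lambda M}\le\gamma/(4n)$. At every favorable time,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\gamma}{4n}\alpha_tu_tv_t.\tag{12}$$

*Convergence.* Start at any fixed time and stop at the first unfavorable one. The stopped process is a nonnegative supermartingale. On the event that it never stops, $\Phi_t$ has a finite limit and $\sum_t\alpha_tu_tv_t<\infty$.

If the limit is positive, $u_t$ is bounded away from zero. So is $\pi_t(S)$, by equation 11. Then $\sum_t\alpha_t\pi_t(S^c)<\infty$, contradicting Lemma 2. The limit is therefore zero, and equation 11 gives $\pi_t(S)\to1$.

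For $S=\{a\}$, we have $\Phi\to0$ exactly when $\pi(a)\to1$. Choose $\phi_0>0$ so that $\Phi\le\phi_0$ implies $\pi(a)\ge1-\epsilon$. Choose $\epsilon'$ so that $\pi(a)\ge1-\epsilon'$ implies $\Phi\le\phi_0/2$. From such a state, the maximal inequality keeps $\Phi\le\phi_0$ forever with probability at least $1/2$. The first assertion finishes the proof. $\square$

### A.4 Limits of sampled training

We apply Lemma 3 simultaneously to all histories, all sets $S$ and all rational $\gamma$.

**Theorem 2(b).** On the stated event, $W_t$ has a limit $W_\infty$. We show by backward induction that the weighted value of $\pi_t$ at each history tends to the optimal value for $W_\infty$. This is immediate at complete trajectories.

If it holds at all children of $h$, then $Q_t$ converges to the optimal action values at $h$. Let $S$ be their set of maximizers. Either $S$ contains every action, or condition (i) eventually holds. In both cases $\pi_t(S)\to1$, which completes the induction.

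Averaging over initial histories gives

$$\lim_t\mathbb E[W_t(C)m_C(\pi_t)]=\max_{\pi'}\mathbb E[W_\infty(C)m_C(\pi')].$$

Every accumulation point is therefore stationary, and Theorem 1(a) applies. The stationarity argument also covers pooling, whose weights are continuous functions of $(m_c)$.

**Theorem 2(a).** Here $W_t$ is the same for all seeds and lies in a compact subset of $(0,\infty)$. Weighted action values are $W_t$ times the unweighted ones. Run the same induction with unweighted values. Any positive limiting gap gives condition (i), so $W_t$ need not converge.

**Theorem 2(c).** Let $a^*$ be optimal, and fix a rational $x<L_G(J^*)$. The proof of Theorem 1(a) shows that $a^*$ has positive weighted advantage at every policy with $J\le x$. By compactness, this advantage is at least some $\gamma>0$. If $J(\pi_t)\le x$ eventually, condition (ii) gives $\pi_t(a^*)\to1$, a contradiction.

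For the converse, use the harness of Theorem 1(b). By continuity, equation 6 gives condition (i) for $S=\{a\}$ whenever $\pi(a)$ is close to one. By Lemma 3, it remains to reach $\pi(a)\ge1-\epsilon'$ with positive probability.

Fix $b\ne a$. Equation 6 provides a seed with $m_c(a)>m_c(b)$. With positive probability, every group in an update draws this seed and contains one success with $a$ and $G-1$ failures with $b$. Such an update raises $\theta(a)$ by $\eta_t\sqrt{G-1}/G$ and raises no other logit. Since $\sum_t\eta_t=\infty$, finitely many consecutive updates of this kind suffice. This argument also applies under pooling, because the batch mean then equals each group mean. $\square$

### A.5 Lower risk with almost sure failure

Take any $0<\epsilon<p<1/2$. By Lemma 1, we can choose $r$ with $w(p)/w(\epsilon)<r<1$. Use the following harness.

| Seed | Probability proportional to | Success of $a$ | Success of $b$ |
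|---|---|---|---|
| 1 | $\epsilon$ | $p$ | $1-p$ |
| 2 | $r(1-2p)$ | $\epsilon$ | $0$ |

Action $a$ is worse, since

$$\frac{\mu_a}{\mu_b}=\frac{p+r(1-2p)}{1-p}<1.\tag{13}$$

**Learning.** At every policy, $m_1\in[p,1-p]$ and $m_2\in[0,\epsilon]$. The difference $Q(a)-Q(b)$ is a fixed positive multiple of

$$r\,w(m_2)-w(m_1)\ge r\,w(\epsilon)-w(p)>0.$$

Every time is therefore favorable for $\{a\}$, and Lemma 3 gives $\pi_t(a)\to1$ almost surely. Theorem 2(a) handles independent collection. This proves (b).

**Size of the loss.** Take $p=(4G)^{-1/3}$, $\epsilon=G^{-2}$ and $r\le(1+1/G)\,w(p)/w(\epsilon)$. Equation 3 gives $w(\epsilon)\to1$ and $w(p)\sim2p$. The ratio in equation 13 is then asymptotic to $3p\sim\rho_G$, proving (c).

For fixed $p$ and $\epsilon$, the same choice of $r$ tends to $\sigma(\epsilon)/\sigma(p)$. Taking $p=1/4$ and $\epsilon=1/10$ gives the success rates quoted in Section 4.2.

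**Risk.** The scores of the ignored outputs are independent standard Gaussian vectors, independent of all rewards. The true gradient in those coordinates is zero. Each estimator therefore has risk

$$\mathcal R^{\mathrm{logit}}+\frac DN\,\mathbb EA_1^2,$$

where $\mathcal R^{\mathrm{logit}}$ does not depend on $D$ and is bounded uniformly over parameters. Under sharing,

$$\mathbb EA_1^2=\begin{cases}\dfrac{G}{G-1}\,\mathbb E[m_C(1-m_C)]&\text{for raw LOO},\\[6pt]\mathbb E\big[1-m_C^G-(1-m_C)^G\big]&\text{for native GRPO}.\end{cases}$$

The second formula holds because the squared advantages of a group average to one whenever its rewards are not all equal. The centered reward variance is $(1-1/G)\,\mathbb E[m_C(1-m_C)]$.

Independent collection replaces $m_C$ by its mean in these three expressions. All three integrands are strictly concave, and $m_1>m_2$ at every policy. Their Jensen gaps are thus positive and continuous in $\pi(a)\in[0,1]$, so they have positive minima. For large $D$, the resulting risk reduction exceeds the bounded logit term at every parameter value. This proves (a). $\square$

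### A.6 Pooled normalization

**Lower bound.** Put $K=NT$ and rescale the weight to

$$\bar\omega(p)=\sigma(1/N)\,\omega_\pi(p)=\mathbb E\sqrt{\frac{N-1}{K(N-K)}}.$$

Given $j=B+1$, we have $j\le K\le N-(G-j)$. The function $K(N-K)$ is concave, and $(N-k)/(N-1)$ is nondecreasing in $N$ for $k\ge1$. Checking the two endpoints gives

$$\frac{K(N-K)}{N-1}\ge\frac{j(G-j)}{G-1}.$$

Hence $\bar\omega\le w$.

Let $\ell=-\log w(1/2)$. By Lemma 1, $\ell\ge c\log G$ for all $G\ge4$ and a universal $c>0$. Put $\beta=\min\{1/2,\ell/(4P)\}$, and define $\zeta\le1/2$ by $(1-\beta)\zeta=\frac12\beta e^{-\ell/4}$.

Let actions $(a,b)$ have success probabilities $(1,1-\zeta)$ on a seed of probability $1-\beta$, and $(1/2,1)$ on the other seed. Under the policy $a$, the event that all other groups draw the first seed gives

$$\bar\omega(1)\ge(1-\beta)^{P-1}\ge e^{-2\beta P}\ge e^{-\ell/2}.$$

The weighted gain from switching to $b$ is therefore

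$$\tfrac\beta2\big[\bar\omega(1/2)-e^{-\ell/4}\bar\omega(1)\big]\le\tfrac\beta2\big[e^{-\ell}-e^{-3\ell/4}\big]<0.$$

Thus $a$ is stationary, and Appendix A.4 gives convergence to it with positive probability. Its loss is $\frac12\beta(1-e^{-\ell/4})\ge c_1\min\{1,(\log G)/P\}$.

**Upper bound.** Fix a stationary policy. Put $v=\min\{J,1-J\}$ and $\Lambda=c_0\log G$, where $c_0\ge16$ is a large universal constant. We may assume $P\ge2\Lambda$, since otherwise the bound follows from $J^*-J\le1$. Implied constants below do not depend on $c_0$.

The variable $PT$ is a sum of $P$ independent $[0,1]$ variables, of which $P-1$ have mean $J$. Uniformly in $p$,

$$|\mathbb ET-J|\le\frac1P,\qquad\mathbb E(T-J)^2\le\frac vP+\frac1{P^2},\qquad\frac1{\sigma(T)}\le\sqrt{2N}.$$

The multiplicative Chernoff bound gives

$$\Pr(T<J/4)\le e^{-PJ/16},\qquad\Pr\big(1-T<(1-J)/4\big)\le e^{-P(1-J)/16}.\tag{14}$$

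*Case 1: $P(1-J)<\Lambda$.* Then $J^*-J\le1-J<\Lambda/P$.

*Case 2: $Pv\ge\Lambda$.* Let $g=1/\sigma$, so that $g(J)\asymp v^{-1/2}$. On $[v/4,1-v/4]$, we have $|g'|=O(v^{-3/2})$ and $|g''|=O(v^{-5/2})$. Outside this interval, $|T-J|\ge3v/4$. Consequently,

$$|g(T)-g(J)-g'(J)(T-J)|\le O(v^{-5/2})(T-J)^2+\sqrt{2N}\,\mathbf 1\{T\notin[v/4,1-v/4]\}.$$

Take expectations, and use equation 14 and $\sqrt G\le e^{Pv/32}$:

$$\Big|\frac{\omega_\pi(p)}{g(J)}-1\Big|=O\Big(\frac1{Pv}+\sqrt{GPv}\,e^{-Pv/16}\Big)=O\Big(\frac1{Pv}\Big).$$

For large $c_0$, it follows that $r:=\max\omega_\pi/\min\omega_\pi=1+O(1/(Pv))$. Stationarity, written first for successes and then for failures, gives $J^*\le rJ$ and $1-J\le r(1-J^*)$. Hence $J^*-J\le(r-1)v=O(1/P)$.

*Case 3: $PJ<\Lambda$.* Here $J<1/2$. Jensen's inequality gives $\omega_\pi(p)\ge\mathbb ET^{-1/2}\ge(J+1/P)^{-1/2}$. Stationarity therefore implies

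$$J^*\le(J+1/P)^{1/2}\,\mathbb E[m_C\,\omega_\pi(m_C)].\tag{15}$$

We bound the last expectation using $1/\sigma(T)\le T^{-1/2}+(1-T)^{-1/2}$. By equation 14 and $P\ge32\log G$, uniformly in $p$,

$$\mathbb E(1-T)^{-1/2}\le\sqrt8+\sqrt N\,e^{-P/32}=O(1).$$

For the other term, draw a full batch whose first group has seed $C$. Let $B$ count that group's successes apart from $R_1,R_2$, and let $K_{\rm all}$ count all successes in the batch. When $R_1=1$, we have $K_{\rm all}\le2(1+B+X)$. Symmetry among the $N$ rollouts gives

$$\mathbb E\frac{m_C}{T}=N\,\mathbb E\frac{R_1}{1+B+X}\le2N\,\mathbb E\frac{R_1}{K_{\rm all}}\le2.$$

By Cauchy–Schwarz, $\mathbb E[m_CT^{-1/2}]\le\sqrt{2J}$. The expectation in equation 15 is thus $O(\sqrt J)$, and $J^*=O(\Lambda/P)$.

In all three cases $J^*-J=O(\Lambda/P)$, which proves Theorem 4. $\square$
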